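# A Short Proof that (2-Approval Envy)-Free Instances Are Envy-Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fair division problem, the envy of an agent may or may not be supported by the preferences of the others. Shams, Beynier, Bouveret and Maudet showed that if there is an allocation in which no envy is approved by a second agent, then there is also an envy-free allocation. Their argument repeatedly swaps bundles, and requires each intermediate allocation to satisfy the hypothesis again. We give a short direct proof, which uses no auxiliary result and applies the hypothesis once, to the initial allocation. Every agent points to the owner of a favourite bundle, in such a way that as many agents as possible lie on cycles. An arrow entering a cycle from outside would then be an envy approved by two agents. The proof holds for arbitrary utility functions, ties included.

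## 1 INTRODUCTION

Envy-freeness [3] is a central criterion of fair division: it asks that everyone value her own share at least as much as any other share. With indivisible items this is not always achievable, which has motivated many relaxations. Following the idea of unanimous envy of Van Parijs [8], Shams, Beynier, Bouveret and Maudet [5, 6] proposed to count the envy of $a_i$ towards $a_j$ only when at least $K$ agents, $a_i$ among them, strictly prefer the share of $a_j$ to that of $a_i$. The case $K=1$ is ordinary envy. The main result of [5] (Proposition 4 there) is that $K=2$ gives nothing more: an additive instance that admits an allocation free of 2-approval envy also admits an envy-free one.

The proof in [5] builds on the reallocation cycles of Lipton *et al.* [4]. It swaps the bundles of an envious and an envied agent, uses a lemma to show that the new allocation is still free of 2-approval envy, and iterates. Termination follows from the decrease of a numerical degree of envy. Most of the work lies in the lemma, and this step is delicate: an arbitrary swap of this kind can in fact create 2-approval envy (see Example 3). As we recall it, the journal version [6] keeps the same scheme with a suitably chosen swap. We have not been able to check this against its text, so our detailed comparisons refer to [5]. We know of no earlier proof that follows a different scheme.

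In this paper we replace the scheme by one extremal choice. The resulting proof is simpler in three respects.

- It needs no preservation lemma. The hypothesis is applied once, to one pair of bundles of the initial allocation.
- It needs no measure of envy or welfare, and no sequence of intermediate allocations.
- It chains no inequalities between utilities. All that matters about a bundle is whether or not it is among an agent's favourites.

The two devices we use are classical. Letting agents point to the owner of a favourite bundle comes from Gale's top trading cycles [7], and was applied to envy graphs by Bhaskar, Sricharan and Vaish [1]. Enlarging a cycle by inserting an outside vertex is familiar from proofs of Camion's theorem on tournaments [2]. Our contribution is the observation that the absence of 2-approval envy always allows one more agent to be put on a cycle.

**Outline of the paper.** Section 2 fixes the notation, and Section 3 recalls approval envy. Section 4 gives the proof, followed by a comparison with swaps and an algorithmic consequence.

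## 2 MODEL AND DEFINITIONS

An *instance* consists of agents $\mathcal N=\{a_1,\dots,a_n\}$, objects $\mathcal O=\{o_1,\dots,o_m\}$, and a utility function $u_i:2^{\mathcal O}\to\mathbb R$ for each agent $a_i$. The *add-MARA* instances of [5] are those whose utilities are additive, nonnegative and rational. We make none of these assumptions.

An *allocation* $\pi=(\pi_1,\dots,\pi_n)$ divides all the objects into disjoint, possibly empty, bundles. Agent $a_i$ is the *owner* of $\pi_i$. She *envies* $a_j$ if $u_i(\pi_j)>u_i(\pi_i)$, and $\pi$ is *envy-free* if this happens for no pair of agents.

**Definition 1** (Favourite bundle). Given an allocation $\pi$, the bundle $\pi_j$ is a *favourite* of $a_i$ if $u_i(\pi_j)=\max_h u_i(\pi_h)$.

Every agent has at least one favourite, and strictly prefers it to any bundle of $\pi$ that is not a favourite. An allocation is envy-free exactly when every agent owns one of her favourites.

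## 3 $K$-APPROVAL ENVY

The following notion is due to Shams *et al.* [5].

**Definition 2** ($K$-approval envy). In an allocation $\pi$, agent $a_i$ *$K$-app envies* $a_j$ if the inequality $u_k(\pi_j)>u_k(\pi_i)$ holds for at least $K$ agents $a_k$, one of whom is $a_i$. The allocation is *($K$-app envy)-free* if no agent $K$-app envies another.

An instance is called ($K$-app envy)-free, or envy-free, if it has an allocation with the corresponding property.

**Example 1.** Take the additive instance below, with the boxed allocation $\pi_i=\{o_i\}$.

$$
\begin{array}{c|ccc}
 & o_1 & o_2 & o_3\\ \hline
a_1 & \boxed{0} & 1 & 2\\
a_2 & 1 & \boxed{1} & 0\\
a_3 & 1 & 0 & \boxed{1}
\end{array}
$$

Only $a_1$ is envious, and she envies both $a_2$ and $a_3$. Since $\pi_1$ is a favourite of these two agents, neither of them approves either envy. Thus $\pi$ is (2-app envy)-free without being envy-free.

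## 4 FROM (2-APP ENVY)-FREENESS TO ENVY-FREENESS

We can now state and prove the result. Its last sentence is Proposition 4 of [5].

**Proposition 1.** *For arbitrary utility functions, the bundles of any (2-app envy)-free allocation $\pi$ can be permuted among the agents so as to give an envy-free allocation. In particular, every (2-app envy)-free add-MARA instance is envy-free.*

*Proof.* Let each agent point to the owner of one of her favourite bundles, possibly herself. Choose the arrows so that as many agents as possible lie on cycles, a loop counting as a cycle. If all agents do, the arrows form a permutation, and giving each agent the bundle of the agent she points to is envy-free.

Otherwise, start from an agent on no cycle and follow the arrows until a cycle is first reached. The last arrow $a_i\to a_j$ leads from an agent on no cycle to an agent on a cycle. Let $a_k$ be the predecessor of $a_j$ on that cycle ($k=j$ for a loop). Then $k\ne i$, and $\pi_j$ is a favourite of both $a_i$ and $a_k$.

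But $\pi_i$ is a favourite of neither. If it were a favourite of $a_i$, she could point to herself. If it were a favourite of $a_k$, she could point to $a_i$, turning the step $a_k\to a_j$ of her cycle into $a_k\to a_i\to a_j$. Either change would put $a_i$ on a cycle and take nobody off one, contrary to the choice of arrows.

Hence $a_i$ and $a_k$ both strictly prefer $\pi_j$ to $\pi_i$. So $a_i$ 2-app envies $a_j$, a contradiction. $\square$

The proof is complete, and does not depend on anything that follows.

**Example 2.** In Example 1, one possible choice of arrows is $a_1\to a_3$, $a_2\to a_2$ and $a_3\to a_3$, which leaves $a_1$ on no cycle. Here $i=1$ and $j=k=3$. As $\pi_1$ is a favourite of $a_3$, her loop can be enlarged to $a_3\to a_1\to a_3$. All agents then lie on cycles, and we obtain the envy-free allocation $(\{o_3\},\{o_2\},\{o_1\})$.

The same instance shows why it helps to avoid intermediate allocations. Lemma 1 of [5] states that (2-app envy)-freeness is preserved by every *weakly improving* swap, that is, every swap in which one agent gains and the other does not lose. Its proof treats the envy between the two agents as mutual, which need not be the case.

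**Example 3.** In Example 1, let $a_1$ and $a_2$ swap their bundles. The utility of $a_1$ rises from 0 to 1 and that of $a_2$ stays at 1, so the swap is weakly improving. However, $a_1$ now holds $o_2$, and both $a_1$ and $a_3$ strictly prefer $o_3$ to $o_2$. Thus $a_1$ 2-app envies $a_3$ in the new allocation.

A proof by successive swaps must therefore select its swap, and then check that no approved envy has been created. Neither task arises in the proof of Proposition 1.

**Complexity.** The extremal choice does not have to be computed by optimisation. Agents can be inserted into cycles one at a time, and a single answer from each agent suffices.

**Proposition 2.** *Let $\pi$ be (2-app envy)-free. Suppose that each agent names one favourite bundle, and names her own whenever it is a favourite. From these $n$ answers alone, an envy-free permutation of the bundles can be computed in $O(n)$ steps.*

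*Proof.* Draw the arrows given by the answers. While some agent is on no cycle, take $a_i$, $a_j$, $a_k$ as in the proof of Proposition 1 and make $a_k$ point to $a_i$. This adds exactly one agent, $a_i$, to the cycles and removes none.

We check that all arrows still lead to owners of favourites. Only agents on cycles are ever redirected, so $a_i\to a_j$ is the original arrow of $a_i$. It is not a loop, so $a_i$ envies $a_j$ in $\pi$. Since $a_k$ does not approve this envy, $u_k(\pi_i)\ge u_k(\pi_j)$. As $\pi_j$ is a favourite of $a_k$, so is $\pi_i$. The final arrows therefore give an envy-free permutation.

The initial graph has $n$ arrows, so its cycles can be found in $O(n)$ steps. Treat the other agents in breadth-first order, going backwards along the original arrows from these cycles. Each of them points to an agent on a cycle when her turn comes. If predecessors on cycles are stored, each insertion takes a constant number of steps. $\square$

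## 5 CONCLUSION

We have given a direct proof of the result of Shams *et al.* that (2-app envy)-free instances are envy-free. The argument also locates the obstruction. If no permutation of the bundles of an allocation $\pi$ is envy-free, it finds two distinct agents $a_i$ and $a_k$ who have a common favourite, while $\pi_i$ is a favourite of neither. To guarantee an envy-free permutation, it is therefore enough to exclude this particular form of 2-approval envy.
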